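# Kinetic Delayed Acceptance: effective samples from tall log-concave posteriors at the optimisation rate, after a pilot run

Claude

*Autonomous unpublished manuscript*

**Abstract.** Delayed Acceptance gives each factor of a target its own acceptance test. We construct an exactly reversible version in which the uniform variates of these tests persist and move with the parameter. Let the target on $\mathbb R^d$ be a product of $n$ log-concave factors whose logarithms are smooth or Lipschitz. Once tuned on $\tilde O(d)$ independent pilot draws, the chain estimates bounded functions as well as independent sampling does, up to a constant factor and an arbitrarily small additive term. A stationary iteration uses on average $\tilde O(d+\sum_i\lambda_i)$ evaluations of a single factor and its gradient, where $\lambda_i\ge1$ is a known bound on the roughness of factor $i$ on the scale of the target. For smooth convex potentials with a strongly convex sum and condition number $\kappa$, the cost is $\tilde O(n+\sqrt{\kappa(n+d)})$. When $n\ge d$, this is the rate of accelerated finite-sum optimisation. Without a pilot, given a warm start and an approximate mode, we obtain $\tilde O(n+\sqrt{n\kappa d})$. The best earlier finite-sum bound we know, which needs neither pilot nor warm start, is $\tilde O(n+\kappa\sqrt{nd})$. We also show that exact samplers cannot in general avoid the term $n$.

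**Keywords:** Delayed Acceptance, finite sums, log-concave sampling, slice sampling, asymptotic variance

## 1 Introduction

Consider a target of the form
$$\pi(x)\propto e^{-U(x)},\qquad U=\sum_{i=1}^nU_i,\qquad x\in\mathbb R^d, \tag{1}$$
such as a posterior with one term per observation. A Metropolis–Hastings iteration evaluates all $n$ terms, and the number of iterations per effective sample usually grows with $d$. The two costs multiply.

Banterle, Grazian, Lee and Robert (2015), extending Christen and Fox (2005), attack this product by giving each factor a veto. For a symmetric proposal $x'$, their Delayed Acceptance algorithm draws uniforms $u_1,\dots,u_n$ and accepts if
$$U_i(x')<y_i:=U_i(x)-\log u_i\quad\text{for every }i, \tag{2}$$
stopping at the first violation. They note two limitations: the chain is dominated by Metropolis–Hastings in Peskun's ordering, and every accepted move still computes every factor. This leaves open the question that motivates the method. How often must each factor be evaluated to obtain one effective sample?

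Optimisation supplies a benchmark. Suppose that each $U_i$ is convex with an $L_i$-Lipschitz gradient, that $U$ is $\alpha$-strongly convex, and put $\kappa=\sum_iL_i/\alpha$. The mode can be found with $\tilde O(n+\sqrt{n\kappa})$ evaluations, and no dimension-free bound is better (Allen-Zhu, 2017; Woodworth and Srebro, 2016). For high-accuracy sampling, the best finite-sum bound we know is $\tilde O(n+\kappa\sqrt{nd})$, obtained by combining Lee, Shen and Tian (2021) with Chen, Chewi, Daskalakis and Rakhlin (2026).

We close this gap for the cost per effective sample when $n\ge d$. After a pilot of $\tilde O(d)$ independent draws, roughly what is needed to learn a proposal covariance, our chain spends
$$\tilde O\big(n+\sqrt{n\kappa}+\min\{d,\sqrt{\kappa d}\}\big) \tag{3}$$
evaluations per effective sample. Here $\tilde O$ hides powers of logarithms of the problem parameters and of the accuracy. The general result, Theorem 2, is affine invariant, allows nonsmooth factors and does not need strong convexity. Each factor is a black box and may depend on all $d$ coordinates.

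We make three changes to Delayed Acceptance. The thresholds $y_i$ in (2) are kept and given a velocity, jointly with $x$. A veto reflects this velocity instead of ending the move. Finally, each factor is left untested for as long as it is unlikely to veto, and acceptance is delayed to the end of the trajectory, where one check restores exactness. Two facts make this efficient. The gaps $y_i-U_i(x)$ are independent exponential variables, so a factor is rarely close to its threshold. Moreover, in the right metric the total veto rate is at most of order $n+d$, whatever the convex factors are.

The comparison with earlier work has limits. The earlier bounds cover the first sample from a cold start, and we do not improve that cost. Our lower bound matches (3) in a regime where $\kappa\asymp n\ge d$, but we do not prove that $\sqrt{n\kappa}$ is necessary after a pilot.

Section 2 defines and validates the kernel, then bounds its cost and asymptotic variance. Section 3 tunes it and proves the lower bound. Section 4 relates it to other methods. Section 5 derives (3) and treats examples, and Section 6 concludes.

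## 2 Validation and convergence of Kinetic Delayed Acceptance

### 2.1 The general scheme

Each $U_i:\mathbb R^d\to\mathbb R$ is convex, $e^{-U}$ is integrable, and $\nabla U_i$ is a fixed Borel choice of subgradient. An *evaluation* returns $(U_i(x),\nabla U_i(x))$ for one $i$ and one $x$. We use exact real arithmetic, write $|w|_A^2=w^\top Aw$, and let $C$ denote absolute constants.

**Condition 1.** For a positive definite matrix $\Gamma$ and known numbers $\lambda_i\ge1$,
$$|\nabla U_i(x)-\nabla U_i(x')|_\Gamma\le\lambda_i+\lambda_i^2|x-x'|_{\Gamma^{-1}}\qquad\text{for all }i,x,x'.$$

The first term covers Lipschitz $U_i$ and the second covers smooth $U_i$. If $\Gamma'\preceq t^2\Gamma$ with $t\ge1$, the condition also holds for $\Gamma'$ and $t\lambda_i$.

Put $N=d+n$, $z=(x,y)\in\mathbb R^N$ and $c=(0_d,1_n)$. Define the *slacks* $s_i$ and the extended target $\mu$ by
$$s_i(z)=y_i-U_i(x),\qquad K=\{z:s_i(z)>0\text{ for all }i\},\qquad\mu(\mathrm dz)\propto e^{-c\cdot z}\mathbf 1_K(z)\,\mathrm dz .$$
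The measure $\mu$ is log-concave. Under $\mu$, $x$ has law $\pi$ and the slacks are independent standard exponentials, independent of $x$. Hence $\mu$ has covariance
$$\Sigma=\operatorname{cov}_\pi T(X)+I_y,\qquad T(x)=(x,U_1(x),\dots,U_n(x)),\quad I_y=\operatorname{diag}(0_d,I_n). \tag{4}$$

Fix a positive definite $N\times N$ matrix $S$, and let $\nu=\mu\otimes\mathcal N(0,S)$ on $\Omega=K\times\mathbb R^N$. Flight, reflection and reversal act on $\omega=(z,v)\in\mathbb R^{2N}$ by
$$F_t\omega=\big(z+tv-\tfrac{t^2}2Sc,\ v-tSc\big),\quad R_i\omega=\Big(z,\ v-2\frac{\nabla s_i\cdot v}{|\nabla s_i|_S^2}S\nabla s_i\Big),\quad J\omega=(z,-v).$$
These bijections preserve Lebesgue measure and the energy $H=c\cdot z+\frac12|v|^2_{S^{-1}}$. We regard functions of $x$ or $z$ as functions of $\omega$.

Let $\delta$ be a negative integer power of $4$, and set
$$F=F_\delta,\qquad\Lambda=14\sqrt{\log(1/\delta)},\qquad b_i=\frac{s_i^+\wedge1}{|\nabla s_i|_S+\lambda_i}.$$

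**Algorithm 1 (the trajectory $\Psi_\tau\omega$).**

1. Set $(z,v)=\omega$ and $k_1=\dots=k_n=0$.
2. For $k=0,\dots,\tau-1$:
   - Let $(z^*,v^*)=F(z,v)$.
   - *Visit* each $i$ with $k_i=k$: evaluate it at $z$ and $z^*$, increase $k_i$ by $\max\{1,\lfloor b_i(z)/(\Lambda\delta)\rfloor\}$, and record a veto if $s_i(z^*)\le0$.
   - If there is no veto, move to $(z^*,v^*)$. Otherwise apply $R_i$ to $(z,v)$, for the smallest vetoing $i$.
3. Output $J(z,v)$.

If the run is about to exceed $\delta^{-1/2}$ visits in total, it aborts and outputs $\omega$. Consecutive steps without visits are computed as a single flight.

**Algorithm 2 (the kernel $P_\delta(x,\cdot)$).**

1. Draw $y$ as in (2), $v\sim\mathcal N(0,S)$, and $\tau$ uniformly from $\{1,\dots,1/\delta\}$. Put $\omega=(x,y,v)$.
2. Compute $\omega'=\Psi_\tau\omega$.
3. If $\omega'\in\Omega$ and $\Psi_\tau\omega'=\omega$, output the $x$-component of $\omega'$. Otherwise output $x$.

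Our final kernel occasionally uses finer steps, each with its own $\Lambda$ and its own limit on visits:
$$P=\tfrac12I+\sum_{j\ge1}2^{-j-1}P_{\delta^j}. \tag{5}$$

### 2.2 Validation

**Lemma 1.** *The kernels $P_\delta$ and $P$ are $\pi$-reversible, whatever the values of $S$, $\delta$ and $\lambda_i$.*

*Proof.* Fix $\tau$. On each piece of a finite Borel partition, $\Psi_\tau$ is a composition of the maps $F,R_i,J$, and each such composition preserves $e^{-H}\mathrm d\omega$. On the acceptance set
$$E=\{\omega\in\Omega:\Psi_\tau\omega\in\Omega,\ \Psi_\tau\Psi_\tau\omega=\omega\},$$
the map $\Psi_\tau$ is an involution of $E$. The images of the pieces of any Borel subset of $E$ are therefore disjoint, so $\Psi_\tau$ preserves $\nu$ on $E$. Extended by the identity off $E$, it is a $\nu$-preserving involution of $\Omega$. The input and output of Algorithm 2 are thus exchangeable when $x\sim\pi$. ∎

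### 2.3 Comparison with a chain that tests every factor

Efficiency does depend on the tuning.

**Condition 2.** (a) $\operatorname{var}_\mu\phi\le\int|\nabla\phi|_S^2\,\mathrm d\mu$ for all $\phi\in H^1(\mu)$. (b) Condition 1 holds with $\Gamma=S_{xx}$, the $x$-block of $S$, and with the $\lambda_i$ used in Algorithm 1.

Assume Condition 2 for the rest of Section 2. Put $a_i=\mathbb E_\mu|\nabla s_i|_S$, fix any $B\ge N+\sum_i(a_i+\lambda_i)$, and take $\delta\le B^{-C}$ with $C$ large. In this section, $\lesssim$ and $O(\cdot)$ hide absolute powers of $B$, and $\|\cdot\|$ is the norm of $L^2(\nu)$.

Change coordinates linearly so that $S=I$, and let $e_i$ be the image of the unit vector along $y_i$. Condition 2(a) gives $S\succeq\Sigma\succeq I_y$, so $|e_i|\le1$. Since $\mathbb E_\pi\nabla U=0$, we have $c=\sum_i\mathbb E\nabla s_i$ and $|c|\le B$. Condition 2(b) gives
$$|\nabla s_i(z)-\nabla s_i(z')|\le\lambda_i+\lambda_i^2|z-z'|. \tag{6}$$
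Define
$$\Delta=\delta v-\tfrac{\delta^2}2c,\qquad r=1+|v|+|c|,\qquad Q=r\Big\{|c|+\sum_i\big(|\nabla s_i|+\lambda_i+\lambda_i^2r\big)\Big\}.$$
A flight of duration at most $\delta$ moves $z$ by at most $\delta r$. Within that distance, $|c|+\sum_i|\nabla s_i|\le Q/r$, so $c\cdot z$ and each slack change by at most $\delta Q$.

The variable $Q$ depends only on $(x,|v|)$ and is independent of the slacks. By (6), $\Sigma\preceq I$ and log-concavity, each fixed moment of $Q$ is $O(1)$. Consequently the boundary layer
$$A=\{\min_is_i\le\delta Q\}\quad\text{satisfies}\quad\nu(A)\le n\delta\,\mathbb EQ\lesssim\delta. \tag{7}$$

Let $\mathcal I(\omega)=\{i:s_i(F\omega)\le0\}$. Define a map on $\Omega$ which tests every factor:
$$\Phi\omega=\begin{cases}F\omega&\text{if }\mathcal I(\omega)=\emptyset,\\ R_i\omega&\text{if }\mathcal I(\omega)=\mathcal I(JR_i\omega)=\{i\},\\ J\omega&\text{otherwise (a failure).}\end{cases}$$
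Since $FJF=J$ and $(JR_i)^2$ is the identity, $J\Phi$ is an involution on each of these three sets. As in Lemma 1, $\Phi$ preserves $\nu$, and $J\Phi J=\Phi^{-1}$.

**Lemma 2.** *The probability of a failure under $\nu$ is $O(\delta^2)$.*

*Proof.* Two or more slacks are at most $\delta Q$ with probability at most $n^2\delta^2\mathbb EQ^2$. Outside that event, a failure requires some $i\in\mathcal I(\omega)\setminus\mathcal I(JR_i\omega)$. Write
$$s_i(z+\Delta)=s_i(z)+\nabla s_i\cdot\Delta-D_i,$$
where $D_i\ge0$ depends only on $(x,v)$. The flight from $JR_i\omega$ has the same linear term, so concavity of $s_i$ forces $0<s_i+\nabla s_i\cdot\Delta\le D_i$. As $s_i$ has density at most one, this has probability at most $\mathbb ED_i$.

Let $w$ be the $x$-component of $\Delta$, which is independent of $x$. From
$$\pi(x-tw)-\pi(x)=\int_0^t(\pi\,\partial_wU)(x-t'w)\,\mathrm dt'$$
we obtain
$$\sum_i\mathbb ED_i=\int_0^1\mathbb E[\partial_wU(x+tw)-\partial_wU(x)]\,\mathrm dt=\int_0^1\!\!\int_0^t\mathbb E[\partial_wU(x+t'w)\,\partial_wU(x)]\,\mathrm dt'\mathrm dt .$$
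Along the segment, $|\partial_wU|=|(c-\sum_i\nabla s_i)\cdot\Delta|\le\delta Q$. The sum is therefore at most $\delta^2\mathbb EQ^2$. ∎

The velocity has length about $\sqrt N$, but each Lipschitz function moves at only logarithmic speed.

**Lemma 3.** *If $\beta:\mathbb R^N\to\mathbb R$ is $2$-Lipschitz, then $\nu(|\beta\circ F-\beta|>\Lambda\delta/2)\lesssim\delta^2$.*

*Proof.* The event $E=\{n\delta Q\le1\}$ fails with probability $O(\delta^2)$. For $t\in[0,1]$, the law of $(z+t\delta v,v)$ restricted to $E$ is dominated by
$$e\,\mathcal Z^{-1}e^{-c\cdot z}\mathbf 1\{\min_is_i>-1/n\}\,\mathrm dz\otimes\mathcal N(0,I),$$
where $\mathcal Z$ normalises $\mu$. This is a product measure of mass $e^2$. Hence
$$\mathbb E\big[\mathbf 1_E\exp\{(v\cdot\nabla\beta(z+t\delta v))^2/16\}\big]\le\sqrt2\,e^2 .$$
By Jensen's inequality in $t$, the same bound holds with $\{\beta(z+\delta v)-\beta(z)\}/\delta$ in place of the derivative. This quotient thus exceeds $6\sqrt{\log(1/\delta)}$ in modulus with probability $O(\delta^2)$. Finally, $|\beta(z+\Delta)-\beta(z+\delta v)|\le\delta^2|c|\le\delta$. ∎

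**Proposition 1.** *Let $x\sim\pi$. Algorithm 2 outputs the $x$-component of $\Phi^\tau\omega$, except with probability $O(\delta^{1/4})$. The expected number of evaluations of factor $i$ is at most $C(a_i+\lambda_i)\log^{3/2}(1/\delta)$.*

*Proof.* Define
$$\gamma_i(z)=\lambda_i+\inf_{z'}\{|\nabla s_i(z')|+\lambda_i^2|z-z'|\},\qquad\beta_i=(s_i^+\wedge1)/\gamma_i .$$
The function $\gamma_i$ is $\lambda_i^2$-Lipschitz, and (6) gives $\max\{|\nabla s_i|,\lambda_i\}\le\gamma_i\le|\nabla s_i|+\lambda_i$. It follows that $\beta_i$ is $2$-Lipschitz and that $b_i\le\beta_i\le2b_i$.

Put $\omega_k=\Phi^k\omega$. Call $\omega$ *good* if, for all $k<1/\delta$, there is no failure at $\omega_k$ and $|\beta_i(F\omega_k)-\beta_i(\omega_k)|\le\Lambda\delta/2$ for every $i$. By invariance and Lemmas 2 and 3, $\omega$ is good except with probability $O(\delta)$.

Suppose that $\omega$ is good, and that a visit to $i$ at $\omega_k$ increases $k_i$ by $l$. If $l\ge2$, then for $k\le k'<k+l$,
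$$\beta_i(F\omega_{k'})\ge\beta_i(\omega_k)-l\Lambda\delta/2\ge\beta_i(\omega_k)/2>0 .$$
So no veto is missed, and by induction Algorithm 1 follows $\Phi$ unless it aborts.

For any $l\ge1$ and the same range of $k'$, we also have
$$\beta_i(\omega_{k'})\le2(l+1)\Lambda\delta+l\Lambda\delta/2\le5l\Lambda\delta .$$
Spread each visit, except the last, evenly over its $l$ steps. The number of visits to $i$ is then at most
$$1+5\sum_{k<\tau}\min\{1,\Lambda\delta/b_i(\omega_k)\}.$$
For a standard exponential $s$, direct integration gives $\mathbb E\min\{1,t/(s\wedge1)\}\le t\{2+\log^+(1/t)\}$. Apply this conditionally on $x$, with $t=\Lambda\delta(|\nabla s_i|+\lambda_i)\ge\delta$. The expected number of visits on the good event is at most
$$1+5\Lambda(a_i+\lambda_i)\{2+\log(1/\delta)\}. \tag{8}$$
The complementary event contributes $\delta^{-1/2}O(\delta)\le1$, for each of the two runs. By Markov's inequality, an abort has probability $O(\delta^{1/4})$.

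If $\omega$ is good, the second run starts either from $\omega$, after an abort, or from $J\Phi^\tau\omega$. Both have law $\nu$, so the same estimates apply. When both starting points are good and neither run aborts, the second run returns $J\Phi^\tau J\Phi^\tau\omega=\omega$ and the move is accepted. Each visit costs two evaluations, and Algorithm 2 needs two more per factor. ∎

### 2.4 Convergence and asymptotic variance

We use the following theorem of Klartag (2023). There is an absolute $C_0\ge1$ such that every log-concave law on $\mathbb R^N$, $N\ge2$, with covariance $\Sigma$ satisfies
$$\operatorname{var}\phi\le C_0\log N\ \mathbb E|\nabla\phi|^2_\Sigma . \tag{9}$$

**Lemma 4.** *For $f_0\in L^2(\mu)$ with mean zero, there is a gradient field $W$ on $K$ such that*
$$\operatorname{div}W-c\cdot W=-f_0,\qquad\|W\|\le\|f_0\|,\qquad\|\nabla W\|\le\|f_0\|,$$
*where matrices carry the Frobenius norm. Moreover, $W\cdot\nabla s_i\to0$ as $s_i\downarrow0$ along almost every line parallel to $e_i$ that meets $K$.*

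*Proof.* Exhaust $K$ by smooth bounded convex domains $K_j$. Let $\phi_j$ be the centred Neumann solution on $K_j$ of $\operatorname{div}\nabla\phi_j-c\cdot\nabla\phi_j=-f_j$, where $f_j$ is $f_0$ centred on $K_j$. On such domains the weighted Reilly formula gives
$$\int_{K_j}|\nabla^2\phi_j|^2\,\mathrm d\mu\le\int_{K_j}f_j^2\,\mathrm d\mu\le\|f_0\|^2;$$
see Eberle and Lörler (2024, Corollary 4).

By (9), the Poincaré constants of $\mu(\cdot\mid K_j)$ are bounded. Hence $\phi_j$ and its first two derivatives, each extended by zero, converge weakly in $L^2(\mu)$ along a subsequence, to some $\phi$ and its derivatives. The field $W=\nabla\phi$ satisfies $\|\nabla W\|\le\|f_0\|$ and
$$\int W\cdot\nabla\psi\,\mathrm d\mu=\int f_0\psi\,\mathrm d\mu\qquad\text{for all }\psi\in H^1(\mu).$$
Taking $\psi=\phi$ and using Condition 2(a) bounds $\|W\|$. Taking $\psi\in C_c^\infty(\mathbb R^N)$ and applying the Gauss–Green formula gives the equation and shows that the normal trace of $W$ vanishes. The face $\{s_i=0\}$ of $K$ is a locally Lipschitz graph in the direction $e_i$, so this trace is the stated limit. ∎

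Define $g=v\cdot W$ and its derivative along flights, $G=v^\top\nabla W\,v-c\cdot W$. Extend $W$, $\nabla W$ and $G$ by zero, and put $\bar G=\delta^{-1}\int_0^\delta G\circ F_t\,\mathrm dt$. Given $z$, the variable $G$ has mean $-f_0$ and variance $2|\nabla W|^2$. Since $F_t$ preserves $e^{-H}\mathrm d\omega$,
$$\|g\|\le\|f_0\|,\qquad\|G\circ F_t\|\le\|G\|\le\sqrt3\|f_0\|,\qquad\|\bar G\|\le\sqrt3\|f_0\|. \tag{10}$$

**Lemma 5.** *If $\|f_0\|\le1$, then $\mathbb E_\nu|g\circ\Phi-g-\delta\bar G|\lesssim\delta^{5/4}$.*

*Proof.* Outside $A$ the whole flight stays in $K$, and the integrand vanishes almost everywhere by the chain rule. By (7) and (10), $\mathbb E[\delta|\bar G|;A]\lesssim\delta^{3/2}$. It remains to bound $\mathbb E[|g\circ\Phi-g|;A]$. The event $\delta Q>1$ has probability $O(\delta^4)$ and contributes $O(\delta^2)$, so we may assume $\delta Q\le1$.

*Flights.* The segment from $z$ to $z+\Delta$ lies in $K$. Therefore
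$$|g\circ F-g|\le\delta r^2\Big\{|W(z+\Delta)|+\int_0^1|\nabla W(z+t\Delta)|\,\mathrm dt\Big\}.$$
Given $v$, the density of $z+t\Delta$ on $K$ relative to $\mu$ is at most $e^{tc\cdot\Delta}$, and $\mathbb Ee^{tc\cdot\Delta}\le1$. The braces thus have norm at most $2$. Since $\mathbb E[r^4;A]\le n\delta\,\mathbb E[r^4Q]$, flights contribute $O(\delta^{3/2})$.

*Reflections.* Let $M_i^2$ be the integral of $|W|^2+|\nabla W|^2$ over $0<s_i<1$, along the line through $z$ parallel to $e_i$. It does not depend on $s_i$, and $\mathbb EM_i^2\le2e$. The vector $\nabla s_i$ is constant along that line and $|e_i|\le1$. For $s_i\le1$, integration along the line and Lemma 4 give
$$|W|\le2M_i,\qquad|W\cdot\nabla s_i|/|\nabla s_i|\le\sqrt{s_i}\,M_i .$$
A reflection by factor $i$ requires $s_i\le\delta Q$. It therefore contributes at most $2\mathbb E[rM_i(\delta Q)^{3/2}]\lesssim\delta^{3/2}$.

*Failures.* Here $|g\circ\Phi-g|=2|g|\le4rM_i$ for some $i$ with $s_i\le\delta Q$. By Cauchy–Schwarz, the contribution is at most
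$$4\sum_i\mathbb E[M_i^2/Q;\ s_i\le\delta Q]^{1/2}\ \mathbb E[r^2Q;\ \text{failure}]^{1/2}.$$
The first expectation is at most $2e\delta$. The second is $O(\delta^{3/2})$ by Hölder's inequality and Lemma 2. The total is $O(\delta^{5/4})$. ∎

Write $\mathcal E_\Pi(f)=\frac12\int\pi(\mathrm dx)\Pi(x,\mathrm dx')\{f(x)-f(x')\}^2$ for the Dirichlet form of a kernel $\Pi$.

**Proposition 2.** *There is an absolute $C_1\ge1$ such that every measurable $f:\mathbb R^d\to[-1,1]$ satisfies*
$$\operatorname{var}_\pi f\le C_1\mathcal E_{P_\delta}(f)+O(\delta^{1/4}).$$

*Proof.* Let $\chi_k=\|f-f\circ\Phi^k\|$ and $\chi=\max_{k\le1/\delta}\chi_k$. Invariance gives $\chi_k\le\chi_l+\chi_{k+l}$ and $\chi_{k+l}\le\chi_k+\chi_l$. For $k\le1/(2\delta)$, average the first inequality over $l\le1/(2\delta)$. Then use the second for larger $k$. This yields $\chi\le8\delta\sum_{l\le1/\delta}\chi_l$, and Proposition 1 gives
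$$\chi^2\le128\,\mathcal E_{P_\delta}(f)+O(\delta^{1/4}). \tag{11}$$

We use two averages of $f$:
$$\tilde f(z)=\mathbb E_vf\big(F_{\sqrt\delta}(z,v)\big),\qquad\bar f=\delta\sum_{k=1}^{1/\delta}f\circ\Phi^k .$$
The first is a Gaussian convolution, hence $\delta^{-1/2}$-Lipschitz. By (7), the first $\delta^{-1/2}$ steps of $\Phi$ are all flights, except with probability $O(\delta^{1/2})$. Thus
$$\|f-\tilde f\|\le\chi+O(\delta^{1/4}),\qquad\|f-\bar f\|\le\chi . \tag{12}$$

Apply Lemma 4 to $f_0=\tilde f-\mu(\tilde f)$. For $0\le t\le\delta$ we have $|f_0\circ F_t-f_0|\le\sqrt\delta\,r$ and $\Omega\setminus F_t\Omega\subseteq A$. A change of variables, with (7) and (10), gives
$$\langle f_0,G\circ F_t\rangle=\langle f_0,G\rangle+O(\delta^{1/2}).$$
Hence $\langle f_0,\bar G\rangle=-\|f_0\|^2+O(\delta^{1/2})$.

On the other hand, Lemma 5 and telescoping give
$$\langle\bar f-\mu(\tilde f),\bar G\rangle=\delta^{-1}\langle\bar f,g\circ\Phi-g\rangle+O(\delta^{1/4})=\langle f-f\circ\Phi^{1/\delta},g\rangle+O(\delta^{1/4}).$$
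Subtracting these identities and using (10) and (12), we find
$$\|f_0\|^2\le(2\sqrt3+1)\,\chi\,\|f_0\|+O(\delta^{1/4}).$$
Since $\operatorname{var}_\pi f\le2\|f_0\|^2+2\|f-\tilde f\|^2$, the claim follows from (11) and (12). ∎

Let $\operatorname{var}(f,P)=\lim_k k^{-1}\operatorname{var}\sum_{l=1}^kf(X_l)$ denote the asymptotic variance along the stationary chain.

**Theorem 1.** *Assume Condition 2. Let $\varepsilon\in(0,1/2)$, and let $\delta$ be the largest power of $1/4$ below $(\varepsilon/B)^C$, for a sufficiently large absolute $C$. The kernel (5) has the following properties.*

1. *A stationary iteration evaluates factor $i$ at most $C(a_i+\lambda_i)\log^{3/2}(B/\varepsilon)$ times on average.*
2. *For every bounded $f$, $\operatorname{var}(f,P)\le C\operatorname{var}_\pi f+\varepsilon\|f\|_\infty^2$.*
3. *If the initial law satisfies $\rho\le M\pi$, then $\|\rho P^k-\pi\|_{\rm TV}\le M(e^{-k/C}+\varepsilon)$. The expected cost of each iteration is at most $M$ times its stationary value.*

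*Proof.* Part 1 follows from Proposition 1, since $\sum_j2^{-j}j^{3/2}<\infty$.

Let $\|f\|_\infty\le1$ and $\sigma_k=\operatorname{var}_\pi(P^kf)$. The operator $P$ is positive semidefinite, so $\sigma_{k+1}\le\sigma_k-\mathcal E_P(P^kf)$. For each $j\ge1$, Proposition 2 gives
$$\sigma_k\le2^{j+1}C_1\mathcal E_P(P^kf)+\delta^{j/8}.$$
Iterating,
$$\sigma_k\le\exp\{-k/(2^{j+1}C_1)\}\,\sigma_0+\delta^{j/8}\qquad\text{for every }j\ge1. \tag{13}$$
In particular, $\sigma_k\le2\delta^{j/8}$ once $k\ge\lceil j2^{j+1}C_1\log(1/\delta)\rceil$. Summing between consecutive thresholds gives
$$\sum_{k\ge0}\sigma_k\le C\sigma_0+C\delta^{1/8}\log(1/\delta).$$
The autocovariances at lags $2k$ and $2k+1$ lie in $[0,\sigma_k]$. Hence $\operatorname{var}(f,P)\le4\sum_k\sigma_k$, which proves part 2.

For part 3, apply (13) with $j=1$ to $M^{-1}\mathrm d\rho/\mathrm d\pi$, and note that $\rho P^k\le M\pi$ for all $k$. ∎

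## 3 Optimisation

### 3.1 Choosing the velocity covariance

By (9), the choice $S=C_0(\log N)\Sigma$ satisfies Condition 2(a). It remains to control the numbers $a_i$, which govern the rates of veto. With $\bar x=\mathbb E_\pi X$, define the *leverage* of factor $i$ by
$$h_i=\mathbb E_\pi[\nabla U_i(X)\cdot(X-\bar x)].$$
In Gaussian linear regression these are the diagonal entries of the hat matrix.

We use three classical facts about log-concave vectors $Z$:

- Their affine images are log-concave.
- A nonnegative log-concave variable has standard deviation at most its mean (Karlin, Proschan and Barlow, 1961).
- For every seminorm $q$ and $p\ge2$, $\|q(Z)\|_{L^p}\le Cp\|q(Z)\|_{L^2}$ (Borell, 1974).

**Lemma 6.** *We have $h_i\ge0$, $\sum_ih_i=d$ and $\mathbb E_\mu|\nabla s_i|_\Sigma\le1+h_i$.*

*Proof.* Convexity gives $h_i\ge\mathbb EU_i(X)-U_i(\bar x)\ge0$. Integration by parts gives $\mathbb E[\nabla U(X)\cdot(X-\bar x)]=d$.

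Fix $x$ and let $(X',Y')\sim\mu$. Then $|\nabla s_i|_\Sigma$, evaluated at $x$, is the standard deviation of
$$Y_i'-U_i(x)-\nabla U_i(x)\cdot(X'-x).$$
This variable is log-concave, and it is nonnegative by convexity. Its standard deviation is therefore at most its mean, which is
$$1+\mathbb EU_i(X')-U_i(x)+\nabla U_i(x)\cdot(x-\bar x).$$
Averaging over $x\sim\pi$ gives $1+h_i$. ∎

### 3.2 Learning the covariance of the factors

The matrix $\Sigma$ has order $n+d$, yet $\tilde O(d)$ draws suffice to estimate it. Given independent $X_1,\dots,X_{2m}\sim\pi$, set
$$\hat\Sigma=I_y+\frac1{2m}\sum_{k=1}^m\xi_k\xi_k^\top,\qquad\xi_k=T(X_{2k})-T(X_{2k-1}).$$

**Lemma 7.** *If $\varepsilon\in(0,1/2)$ and $m=\lceil Cd\log^5(N/\varepsilon)\rceil$, then $\frac12\Sigma\preceq\hat\Sigma\preceq2\Sigma$ with probability at least $1-\varepsilon$.*

*Proof.* Let
$$V_i(x)=U_i(x)-U_i(\bar x)-\nabla U_i(\bar x)\cdot(x-\bar x). \tag{14}$$
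Then $V_i\ge0$ and $\mathbb EV_i\le h_i$. Subtracting the same affine function from $y_i$ leaves $I_y$ unchanged and transforms $\Sigma$ and $\hat\Sigma$ by the same congruence. We may therefore replace $U_i$ by $V_i$ in $T$.

Let $\mathcal H$ consist of the $x$-coordinates and those $y_i$ with $h_i>1$, so that $|\mathcal H|\le2d$. Let $\mathcal L$ consist of the remaining coordinates, and put $p=C\log(N/\varepsilon)$.

For $i\in\mathcal L$, the variable $V_i+s_i$ is nonnegative and log-concave with mean at most $2$. Hence $\|\max_{\mathcal L}V_i\|_{L^p}\le Cp$. The same argument, applied to the extension of $\pi$ with the single factor $U$, gives $\|\sum_iV_i\|_{L^p}\le Cpd$. Since $|T_{\mathcal L}|^2\le(\max_{\mathcal L}V_i)\sum_iV_i$,
$$\big\||T_{\mathcal L}|\big\|_{L^p}\le Cp\sqrt d. \tag{15}$$

Put $\Theta=\Sigma_{\mathcal{LH}}\Sigma_{\mathcal{HH}}^{-1}$. By (4), the Schur complement $\Sigma_{\mathcal{LL}}-\Theta\Sigma_{\mathcal{HH}}\Theta^\top$ dominates the identity. It follows that
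$$|\xi|_{\Sigma^{-1}}\le q(\xi)+|\xi_{\mathcal L}|,\qquad q(\xi):=|\xi_{\mathcal H}|_{\Sigma_{\mathcal{HH}}^{-1}}+|\Theta\xi_{\mathcal H}|.$$
For $Z\sim\mu$, it also follows that
$$\|q(Z-\mathbb EZ)\|_{L^2}\le\sqrt{2d}+\{\operatorname{tr}(\Sigma_{\mathcal{LL}}-I)\}^{1/2}\le Cp\sqrt d .$$
Now $T(X)-\mathbb ET(X)=\mathbb E[Z-\mathbb EZ\mid X]$. Jensen's inequality, Borell's inequality and (15) show that $\zeta=\Sigma^{-1/2}\xi_1$ satisfies $\big\||\zeta|\big\|_{L^p}\le Cp^2\sqrt d$.

For $R=Cdp^4$, we thus have $\mathbb P(|\zeta|^2>R)\le e^{-p}$ and $\mathbb E[|\zeta|^2;|\zeta|^2>R]\le Re^{-p}\le1/2$. The truncated matrices $\zeta\zeta^\top\mathbf 1\{|\zeta|^2\le R\}$ have norm at most $R$ and mean at most $2I$. By the matrix Bernstein inequality (Tropp, 2012), an average of $m$ independent copies is within $1/2$ of its mean in operator norm, except with probability $2Ne^{-m/(CR)}$. Truncation changes the sample with probability at most $me^{-p}$. Both probabilities are at most $\varepsilon/2$, and $\mathbb E\hat\Sigma=\Sigma$. ∎

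We can now state the main result.

**Theorem 2.** *Let the $U_i$ in (1) be convex, and let Condition 1 hold for some $\Gamma\succeq\operatorname{cov}_\pi X$. Fix $\varepsilon\in(0,1/2)$ and compute $\hat\Sigma$ from $O(d\log^5(N/\varepsilon))$ independent draws from $\pi$, as in Lemma 7. Put $t^2=4C_0\log N$. Run the kernel (5) with $S=t^2\hat\Sigma/2$, with $t\lambda_i$ in place of $\lambda_i$, and with $\delta$ as in Theorem 1 for $B=3t(d+\sum_i\lambda_i)$.*

*The kernel is $\pi$-reversible. With probability at least $1-\varepsilon$ over the pilot,*
$$\operatorname{var}(f,P)\le C\operatorname{var}_\pi f+\varepsilon\|f\|_\infty^2\qquad\text{for every bounded }f,$$
*part 3 of Theorem 1 holds, and a stationary iteration evaluates factor $i$ at most*
$$C(\lambda_i+h_i)\log^2(B/\varepsilon)$$
*times on average. The total is $\tilde O(d+\sum_i\lambda_i)$.*

*Proof.* Almost surely $S$ is positive definite, so Lemma 1 applies. On the event of Lemma 7, $C_0(\log N)\Sigma\preceq S\preceq t^2\Sigma$. The first inequality and (9) give Condition 2(a). The second gives Condition 2(b) with the numbers $t\lambda_i$. By Lemma 6, it also gives $a_i\le t(1+h_i)$ with $\sum_ih_i=d$. The stated $B$ is therefore admissible, and Theorem 1 applies. ∎

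**Remark 1.** The remaining arithmetic is also efficient. Write $\hat\Sigma=I_y+\Xi\Xi^\top$, where $\Xi$ has $m$ columns, and store velocities and displacements as $\Xi q+(0,w)$. Flights are explicit in these coordinates. A reflection changes only the velocities of $q$ and of one $w_i$, so $w_i$ need only be updated at visits to $i$. With a priority queue, each visit costs $O(dm+\log n)=\tilde O(d^2)$ operations.

### 3.3 A lower bound

Let $\mathcal C$ be the class of targets formed from a standard Gaussian prior and $n$ convex potentials with $1$-Lipschitz gradients. Their covariance is at most $I$, so Theorem 2 gives the cost $\tilde O(n+d)$.

Consider any two-stage method. The first stage uses at most $q$ evaluations and independent draws from the target, in total. The second runs a Markov chain whose transition rule depends on the first stage and acc¬esses the target through evaluations. Call the method *exact* if, for every target in $\mathcal C$ and almost every outcome of the first stage, the chain leaves the target invariant. Write $\hat x=x/|x|$.

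**Proposition 3.** *There is a target in $\mathcal C$ on which every exact method, started at stationarity, satisfies for all $i$ and $k$*
$$\mathbb P(\text{factor }i\text{ is evaluated within }k\text{ iterations})\ge\mathbb P(\hat X_0\cdot\hat X_k\le1/20)-C(q+1)e^{-d/C}.$$

*Proof.* Let $\mathbb B$ be the centred ball of radius $2\sqrt d$. The target $\pi_0$ has $U_i=\frac12\operatorname{dist}(\cdot,\mathbb B)^2$ for all $i$. Fix $i$. For a unit vector $u$, define $\pi_u\in\mathcal C$ by replacing $\mathbb B$ with $\mathbb B\cap\{u\cdot x\le\sqrt d/5\}$ in factor $i$ only.

The two potentials and their gradients agree outside the cone $\mathcal K_u=\{u\cdot\hat x>1/10\}$. The potential increases by at least $d/25$ on the set
$$\mathcal D_u=\{|u-\hat x|\le1/20,\ \sqrt d/2\le|x|\le2\sqrt d\}.$$
So, for some constant $\theta\ge1$, we have $\pi_u=\theta\pi_0$ off $\mathcal K_u$ and $\pi_u\le\theta e^{-d/25}\pi_0$ on $\mathcal D_u$.

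Consider transcripts of the first stage whose points all avoid $\mathcal K_u$. On this set, their law under $\pi_0$ is dominated by their law under $\pi_u$. For almost every such transcript, the rule is therefore exact for both targets. Its two runs agree as long as factor $i$ is not evaluated. Invariance of $\pi_u$ then implies, for the run under $\pi_0$,
$$\mathbb P(X_0\notin\mathcal K_u,\ i\text{ not evaluated},\ X_k\in\mathcal D_u\mid\text{transcript})\le e^{-d/25}\pi_0(\mathcal D_u). \tag{16}$$

Now run the method under $\pi_0$, and draw $u$ uniformly among unit vectors within $1/20$ of $\hat X_k$. By stationarity and rotational symmetry, $u$ is uniform on the sphere and independent of the transcript. By concentration on the sphere, the transcript meets $\mathcal K_u$ with probability at most $qe^{-d/C}$. Also, $|X_k|\notin[\sqrt d/2,2\sqrt d]$ with probability at most $Ce^{-d/C}$. Finally, $\hat X_0\cdot\hat X_k\le1/20$ implies $X_0\notin\mathcal K_u$.

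Integrate (16) over the sphere and divide by the measure of a cap. This gives
$$\mathbb P(\hat X_0\cdot\hat X_k\le1/20,\ i\text{ not evaluated})\le C(q+1)e^{-d/C}.\qquad∎$$

Suppose that the chain is reversible and that each coordinate of $\hat x$ has integrated autocorrelation time at most $\tau_*\ge1$. For odd $k\ge40\tau_*$, the spectral theorem gives $\mathbb E[\hat X_0\cdot\hat X_k]\le\tau_*/k\le1/40$. Hence $\mathbb P(\hat X_0\cdot\hat X_k\le1/20)\ge1/42$. For large $d$ and $q=e^{o(d)}$, the product of $\tau_*$ and the cost per iteration is then $\Omega(n)$. Among such methods, Theorem 2 is optimal on $\mathcal C$ up to logarithms when $d\le n\le e^{o(d)}$.

## 4 Relation with other methods

### 4.1 Slice sampling and reflections

The measure $\mu$ is the auxiliary-variable target of Edwards and Sokal (1988), whose link with Delayed Acceptance is noted by Banterle et al. (2015, Section 4.3). Reflection at an interior point, with a test of reversibility, is due to Neal (2003). Persistent acceptance variables appear in Neal (2020). Pakman and Paninski (2014) use reflected dynamics with latent thresholds for probit models. Factorwise vetoes drive event-chain Monte Carlo (Michel, Kapfer and Krauth, 2014). Validation by a reverse computation follows Zappa, Holmes-Cerfon and Goodman (2018).

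Eberle and Lörler (2024) prove that continuous-time reflected Hamiltonian dynamics with refreshment relax in a time of the order of the square root of the Poincaré constant. Liu, Peng, Stepin and Tang (2026) use such dynamics to sample convex bodies. Proposition 2 is a discrete counterpart for nonsmooth domains, with a test function of the kind used by Dolbeault, Mouhot and Schmeiser (2015). The passage to (13) is the weak Poincaré argument of Andrieu, Lee, Power and Wang (2022).

### 4.2 Skipping evaluations

Mangoubi and Vishnoi (2019) postpone the test of a linear constraint according to its slack, and our schedule adapts their idea. Proposition 1 and Lemmas 6 and 7 make it work for black-box convex factors, at a cost that is additive in $n$ and $d$.

Exact subsampling methods (Cornish et al., 2019; Zhang, Cooper and De Sa, 2020; Prado, Nemeth and Sherlock, 2024) use valid bounds on the factors, often with Taylor control variates. They can cost less than $n$ when those bounds are tight, and their exactness relies on the bounds. In our method, incorrect $\lambda_i$ affect only efficiency.

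### 4.3 Full-gradient methods

For potentials with Hessian between $I$ and $2I$ and a known minimiser, $d^{o(1)}$ full gradients suffice at fixed accuracy when computation is unrestricted (OpenAI, 2026). That result needs no pilot, but does not give the finite-sum dependence on $\kappa$. For recent work on accelerated high-accuracy sampling, see also Yuan, Guo and Chen (2026).

## 5 Examples

### 5.1 Smooth finite sums

**Corollary 1.** *Let each $U_i$ be convex with an $L_i$-Lipschitz gradient, let $U$ be $\alpha$-strongly convex, with $L_i$ and $\alpha$ known, and put $\kappa=\sum_iL_i/\alpha$. Parts 2 and 3 of Theorem 1 hold with the following expected cost per stationary iteration.*

1. *After the pilot of Theorem 2, with probability at least $1-\varepsilon$:* $\tilde O(n+\sqrt{n\kappa}+\min\{d,\sqrt{\kappa d}\})$.
2. *Without a pilot, given a fixed $x_0$ with $|\nabla U(x_0)|^2\le\alpha$:* $\tilde O(n+\sqrt{n\kappa d})$.

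*Proof.* By the Brascamp–Lieb inequality, $\pi$ has Poincaré constant at most $1/\alpha$. Condition 1 holds with $\Gamma=I/\alpha$ and $\lambda_i=1+\sqrt{L_i/\alpha}$, and $\sum_i\lambda_i\le n+\sqrt{n\kappa}$.

Define $V_i$ as in (14), about any fixed centre. Since $V_i$ is nonnegative and smooth, $|\nabla V_i|^2\le2L_iV_i$. Hence
$$\operatorname{var}V_i\le\alpha^{-1}\mathbb E|\nabla V_i|^2\le2(L_i/\alpha)\,\mathbb EV_i. \tag{17}$$

For part 1, take the centre $\bar x$. The triangle inequality and (17) give
$$\mathbb E|\nabla s_i|_\Sigma\le1+(\operatorname{var}V_i)^{1/2}+\alpha^{-1/2}\mathbb E|\nabla V_i|\le1+\sqrt{8L_ih_i/\alpha}.$$
These bounds sum to at most $n+\sqrt{8\kappa d}$. Combine this with Lemma 6 and Theorem 1, using the tuning of Theorem 2.

For part 2, take the centre $x_0$, and put $w^2=\alpha\,\mathbb E|X-x_0|^2$. Both $w^2$ and $\sum_i\mathbb EV_i$ are at most
$$\mathbb E[(\nabla U(X)-\nabla U(x_0))\cdot(X-x_0)]\le d+w.$$
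So $w\le\sqrt d+1$ and $\sum_i\mathbb EV_i\le3d$. By (17) and Cauchy–Schwarz, for every $u\in\mathbb R^n$,
$$\operatorname{var}\Big(\sum_iu_iV_i\Big)\le6d\sum_iu_i^2L_i/\alpha .$$
In the affine coordinates $(x,V_1+s_1,\dots,V_n+s_n)$, this gives
$$\Sigma\preceq\Sigma':=2\operatorname{diag}\big(I_d/\alpha,\ (1+6dL_i/\alpha)_{i\le n}\big),\qquad\mathbb E|\nabla s_i|_{\Sigma'}\le C\big(1+\sqrt{dL_i/\alpha}\big).$$
Apply Theorem 1 with $S=C_0(\log N)\Sigma'$, multiplying each $\lambda_i$ by $\sqrt{2C_0\log N}$. ∎

For $U=n^{-1}\sum_if_i$ with $L$-smooth $f_i$, our $\kappa$ is the usual ratio $L/\alpha$.

The pilot and the starting point can be supplied by independent runs of any high-accuracy sampler. If each run is within $\varepsilon/(2m+1)$ of $\pi$ in total variation, they can be coupled with exact draws except with probability $\varepsilon$. With the samplers cited in Section 1, initialised at the mode, this one-off cost is $\tilde O(d(n+\kappa\sqrt{nd}))$.

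### 5.2 Multinomial logit and hinge losses

Take a standard Gaussian prior and
$$U_i(x)=\log\sum_k\exp(w_{ik}\cdot x)-w_{ik_i}\cdot x,\qquad|w_{ik}|\le1,$$
where $k_i$ is the observed choice. The number of alternatives is arbitrary, so each Hessian may have full rank. Here $L_i\le1$, and after the pilot an effective sample costs $\tilde O(n+d)$ evaluations, for every such data set. When $n\ge d$, this is a polylogarithmic number of likelihood evaluations. With the same constants, the earlier finite-sum bound is $\tilde O(n^{3/2}d^{1/2})$.

The cost $\tilde O(n+d)$ also holds for the nonsmooth loss
$$U_i(x)=\max_k\{\mathbf 1_{k\ne k_i}+(w_{ik}-w_{ik_i})\cdot x\}.$$
More generally, for convex $G_i$-Lipschitz losses and a $\mathcal N(0,I/\alpha)$ prior, one may take $\lambda_i=1+2G_i/\sqrt\alpha$. Theorem 2 then gives $\tilde O(n+d+\sum_iG_i/\sqrt\alpha)$.

## 6 Conclusion

With persistent thresholds and reflections, Delayed Acceptance pays for its factors once per effective sample, up to their roughness, their leverage and logarithms. For smooth strongly log-concave finite sums with $n\ge d$, an effective sample after the pilot is obtained at the same rate as the mode. It remains open whether the first sample can be obtained at this rate, and whether the term $\sqrt{n\kappa}$ is necessary once a pilot is available.
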